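\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Conference Costs for Consensus under KL Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Ogaku showed that a mediator who meets the other players in cyclic
order brings them to consensus, although each accepts only opinions that are
close in Kullback--Leibler divergence. Their argument bounds the number of
meetings by a quantity exponential in the number $n$ of players. We determine
the true worst case. Fix the number of states and the floor $\varepsilon$ on
probabilities, and let all tolerances be at least a small $\eta$. The worst case
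is then of order $n^3\log(1/\eta)+n/\sqrt\eta$ with two states, and of order
$n^3\log(1/\eta)+n^2/\sqrt\eta$ with three or more. For $n$ large relative to
$1/\eta$, we construct two-state information-acquisition games in which every
pure-strategy equilibrium has expected cost of the worst-case order. No rule for
ordering the mediator's meetings has a worst case below order $n/\sqrt\eta$.
Calling the most distant player attains this bound, and calling players by lot
attains it in expectation up to an additive $O(n\log n)$. When $\varepsilon$
varies, the cyclic cost is at most a polynomial in $n$ and $1/\eta$ plus
$O(n\log^*(1/\varepsilon))$, and no order avoids the last term in the worst case.
\end{abstract}

\section{Introduction}
A planner who pays for deliberation needs to know how long it can last. In the
model of \citet{TO}, a player with belief $v$ and tolerance $\eta_j$ listens to
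an opinion $u$ only when
\[
\KL(u\|v)\le\eta_j .
\]
A mediator meets the other players one at a time in a fixed cycle. At each
meeting the mediator concedes just enough to be heard, and the two then average.
The cost is proportional, within a factor of two, to the number of meetings, and
the planner reimburses all or part of it.

\citet[Lemma~2]{TO} prove that this number has a finite bound $M$. They show
that a cycle contracts disagreement by a factor $1-\beta^{n-1}$, where
$\beta\le1/2$ is the least weight that a player gives the mediator. The
resulting bound is exponential in $n$. We ask how large $M$ really is, and how
far a better order of meetings can reduce it.

\paragraph{Related work.}
Convergence times have been studied closely for the bounded-confidence model of
\citet{HK}. \citet{BBCN} give polynomial upper bounds, and a chain with cubic
freezing time was recently constructed \citep{HKcubic}. In that model everyone
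updates at once and distant opinions are ignored. Here meetings are sequential,
and a distant opinion moves its listener by a limited amount. We know of no
bound for this protocol other than that of \citet{TO}.

The closest dynamics is cyclic pursuit \citep{BCE}. In continuous time with unit
speeds, pursuit ends within a time of order $n$ times the initial perimeter, and
regular polygons attain this order \citep[Section~3]{Gek}. Our three-state
example adapts these polygons. \citet{BDKM} obtain bounds with a two-term shape
like ours for an open chain of robots that average symmetrically under a common
step limit. In a KL conference the step limit depends on the player, the belief
and the direction, and an accepted opinion closes only half of a gap. Our upper
bound allows all of this, and it depends on the diameter, which can be smaller
than the perimeter by a factor of order $n$.

We borrow several tools. Our potential is built from the function of
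\citet{Huber}. The complex eigenvalue behind the cubic term is of the kind used
by \citet{Wilson} for card shuffling. The analysis of the farthest-first order
uses the enclosing-ball argument of \citet{BC}. The lottery is a form of
randomized gossip \citep{BGPS}, which we analyse with an exponential potential,
as is done in load balancing \citep{PTW}.

\paragraph{Contribution and organization.}
Section~\ref{sec:model} recalls the model. Sections~\ref{sec:cyclic}
to~\ref{sec:orders} fix the number of states and the floor on probabilities, and
take the lower bound $\eta$ on tolerances to be small.
Section~\ref{sec:cyclic} determines $M$ up to a constant factor and shows that
it changes between two and three states. Section~\ref{sec:eq} constructs large
two-state games whose pure-strategy equilibria all have expected cost of the
worst-case order. Section~\ref{sec:orders} shows that the best worst case over
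all orders is of order $n/\sqrt\eta$. Section~\ref{sec:floor} lets the floor
vary, and Section~\ref{sec:future} lists open questions. The Appendix contains
the proofs.

\section{Model}\label{sec:model}
\paragraph{Preliminaries.}
There are $n\ge3$ players: a mediator $h$ and nonmediators $1,\dots,N$, where
$N=n-1$. There are $\tau\ge2$ states. For a floor $0<\varepsilon<1/\tau$,
beliefs lie in the set $K_\varepsilon$ of probability vectors whose coordinates
are all at least $\varepsilon$. Player $i$ has initial belief $\pi_i$ and
tolerance $\eta_i>0$. A player with $\eta_i\ge\log(1/\varepsilon)$ accepts
every belief in $K_\varepsilon$ and is called \emph{naive}. Logarithms are
natural, and $|\cdot|$ is the Euclidean norm.

\paragraph{Bilateral stages.}
At each stage the mediator, with belief $u$, calls a target $j$, with belief
$v$. Both adopt
\[
v+\frac\theta2(u-v),\qquad
\theta:=\max\{s\in[0,1]:\KL(v+s(u-v)\|v)\le\eta_j\}.
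\]
The stage is a \emph{rejection} if $\theta<1$. The stages stop as soon as the
current profile $q$ satisfies $\max_{a,b}\KL(q_a\|q_b)\le\min_i\eta_i$, and a
final conference then averages the $n$ beliefs. If there are $\ell$ stages, the
conference cost is $B=1+\sum_{t=1}^{\ell}(2-\theta_t)$. Since
$1+\ell\le B\le1+2\ell$, it suffices to study $\ell$.

\paragraph{Orders and instances.}
An \emph{order} is any rule for choosing the next target. It may use beliefs,
tolerances, history and randomization. The \emph{cyclic order} of \citet{TO}
calls $1,\dots,N$ repeatedly. An \emph{$\eta$-instance} is a profile in
$K_\varepsilon^n$ together with tolerances that are all at least $\eta$. It is
\emph{uniform} if the mediator is naive and every other tolerance equals $\eta$.
Define
\[
M(n,\eta):=\sup\{\ell:\text{$\eta$-instances under the cyclic order}\}.
\]

\paragraph{Step sizes.}
Let $d_t$ be the diameter of the profile after $t$ stages, where we continue the
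stages past the stopping time when convenient. The convex hull of the profile
never grows, so $d_t$ is nonincreasing, and $d_0\le\sqrt2$. Pinsker's inequality
and the $\chi^2$ bound give $|u-v|^2\le\KL(u\|v)\le|u-v|^2/\varepsilon$ on
$K_\varepsilon$. Put $\delta:=\sqrt{\varepsilon\eta}$. The next lemma is
immediate from these inequalities.

\begin{lemma}\label{lem:step}
Consider an $\eta$-instance.
\begin{enumerate}
\item[(a)] A rejection by $j$ satisfies
$\theta|u-v|\ge\sqrt{\varepsilon\eta_j}\ge\delta$. There is no rejection if
$|u-v|\le\delta$.
\item[(b)] A stage moves the belief of its target $j$ by at most
$\sqrt{\eta_j}/2$.
\item[(c)] If $d_t\le\delta$, then $\ell\le t$. Moreover,
$d_\ell\le\min_i\sqrt{\eta_i}$.
\end{enumerate}
\end{lemma}

\section{Cost of the Cyclic Order}\label{sec:cyclic}
Our main result determines $M$ in $n$ and $\eta$ simultaneously.

\begin{proposition}[Worst-case cost]\label{prop:cyclic}
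Fix $\tau$ and $\varepsilon$. There are $c,C,\eta_0>0$ such that, for all
$n\ge3$ and $0<\eta\le\eta_0$,
\[
cT\le M(n,\eta)\le CT,\qquad
T:=\begin{cases}
n^3\log(1/\eta)+n/\sqrt\eta,&\tau=2,\\[2pt]
n^3\log(1/\eta)+n^2/\sqrt\eta,&\tau\ge3.
\end{cases}
\]
The lower bounds are attained by uniform instances.
\end{proposition}

\paragraph{The conference as a pursuit.}
Write $x_{j-N}:=\pi_j$ for $1\le j\le N$, and let $x_t$ be the belief adopted at
stage $t$. After stage $t\ge1$ the beliefs held are $x_{t-N+1},\dots,x_t$. The
mediator carries each target's new belief to the next target, so
\begin{equation}\label{eq:rec}
x_t=x_{t-N}+\frac{\theta_t}2G_t,\qquad G_t:=x_{t-1}-x_{t-N}.
\end{equation}
This holds for $t\ge2$, and also for $t=1$ if $\pi_h=\pi_N$. The latter can be
arranged by restarting the clock after any stage and relabelling the players
cyclically.

The exponential bound uses only a lower bound on $\theta_t$. We use instead that
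$\theta_t$ departs from $1$ only when the step is long.

\begin{lemma}[Halving time]\label{lem:half}
Let $\delta>0$ be arbitrary. Suppose that a sequence in a finite-dimensional
inner product space satisfies \eqref{eq:rec} for all $t\ge1$, with
$\theta_t\in(0,1]$ and
\begin{equation}\label{eq:long}
\theta_t=1\quad\text{or}\quad\theta_t|G_t|\ge\delta.
\end{equation}
If $d_0\le d$, then the diameter is at most $d/2$ within $16n(n+d/\delta)$
cycles.
\end{lemma}

Summing over successive halvings, the diameter falls from $d$ to $\delta$ within
\begin{equation}\label{eq:total}
O\bigl(n^3\log(2+d/\delta)+n^2d/\delta\bigr)
\end{equation}
stages, with an absolute constant.

\paragraph{Why the third state matters.}
With two states, beliefs lie on a line. The least tolerant player moves slowly,
and the others are drawn toward that player at a steady rate. With three states,
beliefs can form a polygon. Every player then concedes as much as possible at
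every meeting, but the concessions mostly rotate the polygon. Only a fraction of
order $1/n$ of each step points inward.

\paragraph{The naive-listener protocol.}
In the protocol of \citet[Proposition~1]{TO}, a listener halves its distance to
the target until it is accepted. A stage with $s$ refusals has the form
\eqref{eq:rec} with $\theta_t=2^{-s}$. For $\eta$-instances, the last refusal
gives $2\theta_t|G_t|>\delta$ whenever $s\ge1$. Hence \eqref{eq:long} holds with
$\delta/2$, and $s=O(\log(2+1/\delta))$. By \eqref{eq:total}, that protocol also
needs a number of meetings polynomial in $n$ and $1/\delta$.

\section{Equilibrium Conference Cost}\label{sec:eq}
A worst-case profile might never arise from signals that players choose to
acquire. We show that costs of the same order do occur in equilibrium.

\paragraph{The game.}
We use the game of \citet{TO} with two equally likely states, payoff-relevant
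value $X\in\{0,1\}$, unit loss weights, and the tolerance function of their
numerical section. Let $o$ be the uniform prior. Player $i$ chooses a
distribution $\mu_i$ on $K_\varepsilon$ with mean $o$ for the posterior $\Pi_i$.
Posteriors are independent given $X$ and serve as initial beliefs. If $P_i$ is
the posterior probability of $X=1$, the residual risk and the tolerance are
\[
R_i=\E[P_i(1-P_i)],\qquad\eta_i=e^{R_i}/\gamma_i .
\]
The action $y$ is the consensus probability of $X=1$. With retained share
$\lambda\in[0,1]$, payoffs are
\[
U_i=-\E(y-X)^2-\kappa_i\,\E\KL(\Pi_i\|o)-\lambda\mathbf 1_{\{i=h\}}\E B .
\]
For $\lambda=0$ the game has a pure-strategy Nash equilibrium
\citep[Proposition~2]{TO}.

\begin{proposition}[Cubic cost in equilibrium]\label{prop:eq}
Fix $\varepsilon\le1/10$. There are $c,C,\eta_0>0$ with the following property.
Let $0<\eta\le\eta_0$ and $n\ge C/\eta$. Let $\gamma_N=1/\eta$, and let
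$\gamma_i=1/\log(1/\varepsilon)$ for every other player. Then there are
coefficients $\kappa_i>0$ such that, under the cyclic order and for every
$\lambda\in[0,1]$, every pure-strategy Nash equilibrium satisfies
\[
\E B\ge c\,n^3\log(1/\eta).
\]
\end{proposition}

In this range of $n$ the bound matches Proposition~\ref{prop:cyclic}. There is
only one demanding player, who is placed last. Information is cheap in one half
of the cycle and expensive in the other. The resulting difference of opinion
travels around the cycle and decays very slowly.

\section{Other Conference Orders}\label{sec:orders}
The \emph{farthest-first order} calls a player whose belief is at the largest
Euclidean distance from the mediator's. The \emph{lottery} draws each target
independently and uniformly from the nonmediators.

\begin{proposition}[Optimal orders]\label{prop:orders}
Fix $\tau$ and $\varepsilon$. There are $c,C,\eta_0>0$ such that the following
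hold for all $n\ge3$ and $0<\eta\le\eta_0$.
\begin{enumerate}
\item[(i)] On some uniform instance, every order has $\ell\ge cn/\sqrt\eta$.
\item[(ii)] On every $\eta$-instance, the farthest-first order has
$\ell\le Cn/\sqrt\eta$.
\item[(iii)] On every $\eta$-instance, the lottery has
$\E\ell\le C(n/\sqrt\eta+n\log n)$.
\end{enumerate}
\end{proposition}

For fixed $\eta$ and large $n$, the cyclic order therefore loses a factor of
order $n^2$ in the worst case. As $\eta\to0$, it is within a constant factor of
optimal with two states, but loses a factor of order $n$ with three or more. The
lottery requires no knowledge of beliefs or tolerances. Because (iii) holds
instance by instance, it also bounds the expected cost under any experiments
that induce tolerances of at least $\eta$.

\section{The Floor on Beliefs}\label{sec:floor}
The constants above depend on $\varepsilon$. Some dependence is necessary,
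because a player who nearly rules out a state rejects any opinion that gives it
appreciable weight. Let $\log^*Y$ be the number of times the logarithm must be
applied to $Y$ to reach a value of at most $1$.

\begin{proposition}[Dependence on the floor]\label{prop:floor}
Let $n\ge3$, $\tau\ge2$, $0<\varepsilon<1/\tau$ and $0<\eta\le1$.
\begin{enumerate}
\item[(i)] For an absolute constant $C$,
\[
M(n,\eta)\le2n\log^*(1/\varepsilon)+Cn^{7/2}\eta^{-1}\log(n/\eta).
\]
\item[(ii)] If $\varepsilon\le1/(2\tau)$, then on some uniform instance every
order has
\[
\ell\ge\tfrac13\lfloor N/2\rfloor\bigl(\log^*(1/\varepsilon)-4\bigr).
\]
\end{enumerate}
\end{proposition}

Thus the common bound $M$ ceases to exist if the floor is replaced by a
full-support assumption. For fixed $n$ and $\eta$, however, it diverges only at
the rate $\log^*(1/\varepsilon)$.

\section{Future Work}\label{sec:future}
Three questions remain. First, we do not claim that the second term in
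Proposition~\ref{prop:floor}(i) is sharp. It may be that $M$ is of order
$T+n\log^*(1/\varepsilon)$ uniformly over small $\varepsilon$. Second, the
efficient orders of Section~\ref{sec:orders} use either beliefs or
randomization, and we do not know the best deterministic order fixed in advance.
Third, changing the order can change the consensus and the incentives to acquire
information. Our comparisons concern only the conference cost.

\begin{thebibliography}{99}
\bibitem[arXiv:2612.23998(2026)]{HKcubic}
A Hegselmann--Krause chain with cubic freezing time. arXiv:2612.23998, 2026.
\bibitem[B\u adoiu and Clarkson(2003)]{BC}
M. B\u adoiu and K. L. Clarkson. Smaller core-sets for balls. \emph{SODA}, 2003.
\bibitem[Bhattacharyya et al.(2013)]{BBCN}
A. Bhattacharyya, M. Braverman, B. Chazelle and H. L. Nguyen. On the convergence
of the Hegselmann--Krause system. \emph{ITCS}, 2013.
\bibitem[Boyd et al.(2006)]{BGPS}
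S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip algorithms.
\emph{IEEE Transactions on Information Theory} 52, 2006.
\bibitem[Brandes et al.(2013)]{BDKM}
P. Brandes, B. Degener, B. Kempkes and F. Meyer auf der Heide. Energy-efficient
strategies for building short chains of mobile robots locally. \emph{Theoretical
Computer Science} 509, 2013.
\bibitem[Bruckstein et al.(1991)]{BCE}
A. M. Bruckstein, N. Cohen and A. Efrat. Ants, crickets and frogs in cyclic
pursuit. Technical report, Technion, 1991.
\bibitem[Gekhtman(2017)]{Gek}
D. Gekhtman. Cyclic pursuit on compact manifolds. \emph{Pacific Journal of
Mathematics} 289, 2017.
\bibitem[Hegselmann and Krause(2002)]{HK}
R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence: models,
analysis, and simulation. \emph{Journal of Artificial Societies and Social
Simulation} 5, 2002.
\bibitem[Huber(1964)]{Huber}
P. J. Huber. Robust estimation of a location parameter. \emph{Annals of
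Mathematical Statistics} 35, 1964.
\bibitem[Nesterov(2004)]{Nes}
Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Peres et al.(2015)]{PTW}
Y. Peres, K. Talwar and U. Wieder. Graphical balanced allocations and the
$(1+\beta)$-choice process. \emph{Random Structures \& Algorithms} 47, 2015.
\bibitem[Tang and Ogaku(2026)]{TO}
L. Tang and M. Ogaku. Conference design for consensus under KL acceptance.
arXiv:2610.33555, 2026.
\bibitem[Wilson(2003)]{Wilson}
D. B. Wilson. Mixing time of the Rudvalis shuffle. \emph{Electronic
Communications in Probability} 8, 2003.
\end{thebibliography}

\begin{appendices}
\counterwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem:half}}
Let $\Psi(z):=\psi(|z|)$, where $\psi(r)=r^2/2$ for $r\le\delta$ and
$\psi(r)=\delta r-\delta^2/2$ for $r\ge\delta$. The function $\Psi$ is convex.
Its gradient is the projection onto the ball of radius $\delta$, and so is
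$1$-Lipschitz. Every convex function with a $1$-Lipschitz gradient satisfies
\begin{equation}\label{eq:smooth}
\Psi(z')\ge\Psi(z)+\langle\nabla\Psi(z),z'-z\rangle
+\tfrac12|\nabla\Psi(z')-\nabla\Psi(z)|^2
\end{equation}
\citep[Theorem~2.1.5]{Nes}.

\medskip\noindent\textit{(i) A decreasing potential.}
Put
\[
G_t^-:=\theta_tG_t=2(x_t-x_{t-N}),\qquad
G_t^+:=(2-\theta_t)G_t=2(x_{t-1}-x_t).
\]
By \eqref{eq:long}, the vectors $G_t^-,G_t,G_t^+$ either coincide, or lie on one
ray and have length at least $\delta$. On that part of a ray $\Psi$ is affine
and its gradient is constant. In both cases,
\begin{equation}\label{eq:split}
\Psi(G_t^-)+\Psi(G_t^+)=2\Psi(G_t),\qquad
\nabla\Psi(G_t^\pm)=\nabla\Psi(G_t)=:W_t .
\end{equation}
For $t\ge N$ define
\[
E_t:=\Psi(G_t^-)+\sum_{s=t-N+1}^t\Psi(G_s^+).
\]
For $t>N$ we have $G_t=\frac12(G_{t-1}^-+G_{t-N}^+)$. Apply \eqref{eq:smooth}
at $z=G_t$ to these two vectors and add. The linear terms cancel, and
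\eqref{eq:split} gives
\begin{equation}\label{eq:drop}
E_{t-1}-E_t=\Psi(G_{t-1}^-)+\Psi(G_{t-N}^+)-2\Psi(G_t)
\ge\tfrac12|W_t-W_{t-1}|^2 .
\end{equation}

\medskip\noindent\textit{(ii) Its rate of decrease.}
Convexity gives $\Psi(z)\le\langle\nabla\Psi(z),z\rangle$. Summing by parts,
\begin{align*}
E_t&\le2\langle W_t,x_t-x_{t-N}\rangle
+2\sum_{s=t-N+1}^t\langle W_s,x_{s-1}-x_s\rangle\\
&=2\sum_{s=t-N+1}^{t-1}\langle W_{s+1}-W_s,\,x_s-x_{t-N}\rangle .
\end{align*}
All points lie in a convex set of diameter at most $d$. By Cauchy--Schwarz and
\eqref{eq:drop},
\[
E_t^2\le Q\,(E_{t-N}-E_t)\quad(t\ge2N),\qquad Q:=8Nd^2 .
\]
Write $e_m:=E_{(m+1)N}$. Then $e_m\le e_0\le2nd^2\le Q$ and
$e_{m-1}\ge e_m+e_m^2/Q$. As long as $e_m>0$,
\[
\frac1{e_m}-\frac1{e_{m-1}}\ge\frac1{Q+e_m}\ge\frac1{2Q}.
\]
Hence $e_m\le16Nd^2/m$.

\medskip\noindent\textit{(iii) From the potential to the diameter.}
The $n$ vectors in $E_t$ have twice the lengths of the edges of the closed
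polygon $x_{t-N},\dots,x_t$. If $d_t>d/2$, their total length is at least $2d$.
Jensen's inequality and $\psi(r)\ge\frac12r\min\{r,\delta\}$ then give
\[
E_t\ge n\psi(2d/n)\ge d\min\{d/n,\delta\}.
\]
For $t=(m+1)N$ this forces $m\le16N\max\{n,d/\delta\}$. So the diameter is at
most $d/2$ within $16N\max\{n,d/\delta\}+2\le16n(n+d/\delta)$ cycles. \qed

\section{Proof of Proposition \ref{prop:cyclic}}
Constants may depend on $\tau$ and $\varepsilon$. Let $o$ be the uniform belief
and $\rho_0:=1/\tau-\varepsilon$. Every vector with coordinate sum $1$ within
distance $\rho_0$ of $o$ belongs to $K_\varepsilon$. Here and below we use the
identity
\begin{equation}\label{eq:quad}
|(1-a)v+au|^2=(1-a)|v|^2+a|u|^2-a(1-a)|u-v|^2 .
\end{equation}

\subsection{Upper bounds}
For $\tau\ge3$, combine Lemma~\ref{lem:step} with \eqref{eq:total}.

For $\tau=2$, identify $K_\varepsilon$ isometrically with an interval. Let $b$
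be a least tolerant nonmediator and
$\sigma:=\sqrt{\varepsilon\eta_b}/2\ge\delta/2$. Every target either moves to
the midpoint or moves at least $\sigma$ toward the mediator. Player $b$ moves at
most $\sigma/\sqrt\varepsilon$ per cycle.

Restart the clock just after a stage of $b$. Suppose that the beliefs span
$[U-d,U]$ with $d\ge8N\sigma/\sqrt\varepsilon$. Reflecting the interval if
necessary, assume $x_0\le U-d/2$. Set
$m_*:=\lfloor\sqrt\varepsilon\,d/(4\sigma)\rfloor$. We claim that
\[
x_{mN+i}\le U+\sigma(i-m)\qquad(0\le i<N,\ 0\le m\le m_*).
\]
For $i=0$, the bound on the movement of $b$ gives
$x_{mN}\le U-d/4\le U-\sigma m$. For $i\ge1$, use induction on time and call the
right side $f$. The mediator's belief satisfies $u\le f-\sigma$, and the
target's satisfies $v\le f+\sigma$ (for $m=0$ because $v\le U$). If $v\le u$,
the new belief is at most $u$. Otherwise it is at most
$\max\{(u+v)/2,\,v-\sigma\}\le f$. This proves the claim.

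Thus in $m_*+1\le\sqrt\varepsilon\,d/(2\sigma)$ cycles the diameter falls by at
least $\sigma(m_*+1-N)\ge\sqrt\varepsilon\,d/8$. Such a phase uses at most
$4/\sigma$ cycles per unit of decrease. After $O(1/\sigma)=O(1/\sqrt\eta)$
cycles, therefore, the diameter is below $8N\sigma/\sqrt\varepsilon$. From then
on Lemma~\ref{lem:half}, with $2\sigma$ in place of $\delta$, halves the
diameter every $O(n^2)$ cycles. After $O(\log(1/\eta))$ halvings it is at most
$\delta$.

\subsection{The lower bound $n/\sqrt\eta$}\label{app:easy}
Take a uniform instance in which the nonmediators form $\lfloor N/2\rfloor$
pairs, with the members of each pair at distance $\rho_0$. By
Lemma~\ref{lem:step}(b) and (c), the members of a pair must be called at least
$2(\rho_0-\sqrt\eta)/\sqrt\eta$ times in total. For small $\eta$ this gives
$\ell\ge cn/\sqrt\eta$ under every order. It also proves the whole lower bound
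for bounded $n$, so we may now assume that $n$ is large.

\subsection{The lower bound $n^3\log(1/\eta)$}
\begin{lemma}\label{lem:fourier}
Let $\widehat\pi:=\frac1n\sum_{j=1}^N\sin(2\pi j/N)\,\pi_j$. There are absolute
constants $n_0,C_0$ such that, if $n\ge n_0$ and the cyclic order produces no
rejection, then for every $t$,
\[
d_t\ge e^{-40t/n^3}\bigl(|\widehat\pi|-C_0d_0/n\bigr).
\]
\end{lemma}
\begin{proof}
Near zero, $\log(2-e^{-s})=s-s^2+O(|s|^3)$. For large $N$, the map
$s\mapsto(2\pi\mathrm i-\log(2-e^{-s}))/N$ is a contraction of the disc
$|s|\le7/N$ into itself. Its fixed point satisfies
$ns=2\pi\mathrm i+s^2+O(n^{-3})$, so
\[
s=\frac{2\pi\mathrm i}n-\frac{4\pi^2}{n^3}+O(n^{-4}).
\]
Then $z:=e^s$ satisfies $2z^N=z^{N-1}+1$ and $e^{-40/n^3}\le|z|<1$.

We may assume $\widehat\pi\ne0$. Project beliefs onto its direction. Let $\xi_h$
be the mediator's projection, and $\xi_j$ that of the $j$th next target. Define
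\[
I:=z^{N-1}\xi_h+\sum_{j=1}^Nz^{N-j}\xi_j .
\]
A stage without rejection changes $I$ to
\[
(z^{N-1}+1)\frac{\xi_h+\xi_1}2+\sum_{j=2}^Nz^{N-j+1}\xi_j=zI .
\]
Constant profiles are stationary and $z\ne1$, so the coefficients of $I$ sum to
zero. We may therefore subtract any constant from the projections. This shows
that $|I|\le nd_t$ at time $t$. At time $0$, subtract a constant so that all
$|\xi_i|\le d_0$. Since $z^{N-j}=e^{-2\pi\mathrm ij/N}+O(1/n)$, the imaginary
part of $I$ has modulus at least $n|\widehat\pi|-O(d_0)$.
\end{proof}

Let $e$ be a unit vector with coordinate sum zero. Take the uniform instance
\[
\pi_j=o+\rho\sin(2\pi j/N)\,e,\qquad\pi_h=\pi_N,\qquad
\rho:=\min\{\rho_0,N\delta/(4\pi)\}.
\]
We have $|G_1|\le2\pi\rho/N$. Until a rejection occurs,
$G_t=\frac12G_{t-1}+\pi_{t-1}-\pi_t$ for $2\le t\le N$, and
$G_t=\frac12(G_{t-1}+G_{t-N})$ for $t>N$. By induction
$|G_t|\le4\pi\rho/N\le\delta$, so no rejection occurs.

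Here $|\widehat\pi|=\rho N/(2n)$ and $d_0\le2\rho$. For large $n$,
Lemma~\ref{lem:fourier} gives
$\sqrt\eta\ge d_\ell\ge\frac\rho3e^{-40\ell/n^3}$. For large $n$ and small
$\eta$ it follows that
\[
\ell\ge cn^3\log\min\{n,\eta^{-1/2}\}.
\]
If $n\ge\eta^{-1/6}$, this is the required bound. Otherwise
$n^3\log(1/\eta)=O(n/\sqrt\eta)$, and Section~\ref{app:easy} applies.

\subsection{The lower bound $n^2/\sqrt\eta$ for $\tau\ge3$}
KL balls are not round, so a regular polygon need not stay regular. We must show
that no edge becomes long. Let $\sqrt v$ denote the coordinatewise square root,
and put $g_t:=|\sqrt{x_{t-1}}-\sqrt{x_{t-N}}|$. Then
$2\sqrt\varepsilon\,g_t\le|G_t|\le2g_t$.

\begin{lemma}\label{lem:gap}
Consider a uniform instance with $\pi_h=\pi_N$, and put
$\sigma:=\sqrt{\eta/8}$. There is a constant $C$ such that, for small $\eta$ and
all $t\ge1$,
\[
g_{t+N}\le\max\{12\sigma,\ g_t+C\sigma g_t^2\}.
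\]
\end{lemma}
\begin{proof}
Write $\hat f:=f/|f|$. We use two estimates. The first follows from the identity
$(|f|+|w|)^2-|f+w|^2=|f||w||\hat f-\hat w|^2$: if $0<|f|\le|w|$, then
\begin{equation}\label{eq:angle}
\tfrac14|f||\hat f-\hat w|^2\le|f|+|w|-|f+w|\le|f||\hat f-\hat w|^2 .
\end{equation}

For the second, let a target move from $v$ to $v'\ne v$, so that the accepted
opinion is $2v'-v$. Put $p:=\sqrt{v'}-\sqrt v$. By Lemma~\ref{lem:step}(b),
$|p|=O(\sigma)$. Taylor expansion gives
\[
\KL(2v'-v\|v)=8|p|^2-\frac83\sum_k\frac{p_k^3}{\sqrt{v_k}}+O(|p|^4).
\]
Write the left side as $8s^2$. Then $0\le s\le\sigma$, and $s=\sigma$ at a
rejection. Inverting the expansion yields
$|p|=s+\beta(v,\hat p)s^2+O(\sigma^3)$, where
$\beta(v,e):=\frac16\sum_ke_k^3/\sqrt{v_k}$ is bounded and Lipschitz for
$v\in K_\varepsilon$ and $|e|=1$. For small $\eta$ the function $s+\beta s^2$
increases on $[0,\sigma]$. Hence
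\begin{equation}\label{eq:speed}
|p|\le\sigma+\beta(v,\hat p)\sigma^2+O(\sigma^3),
\end{equation}
with equality at a rejection. In particular $|p|\le2\sigma$ always, and
$|p|\ge\sigma/2$ at a rejection.

Now take $v=x_{t-N}$, $v'=x_t$, $u=x_{t-1}$ and $u'=x_{t-1+N}$. Put
\[
p:=\sqrt{v'}-\sqrt v,\qquad p':=\sqrt{u'}-\sqrt u,\qquad w:=\sqrt u-\sqrt{v'}.
\]
Then $g:=g_t=|p+w|$ and $g_{t+N}=|w+p'|$. If $g\le8\sigma$, then
$g_{t+N}\le12\sigma$.

Suppose that $g>8\sigma$. Then $|w|\ge6\sigma$. The Hellinger bound
$\KL(u\|v)\ge g^2>\eta$ shows that stage $t$ is a rejection. With
$a=\theta_t/2$,
\[
p_k=\frac a{1-a}\cdot\frac{\sqrt{u_k}+\sqrt{v'_k}}{\sqrt{v_k}+\sqrt{v'_k}}\,w_k
=\frac a{1-a}\bigl(1+O(g)\bigr)w_k .
\]
So $|\hat p-\hat w|=O(g)$, and \eqref{eq:angle} gives
$|p|+|w|\le g+O(\sigma g^2)$. This settles the case $p'=0$.

Otherwise let $\alpha:=|\hat p'-\hat w|\le2$. Apply \eqref{eq:speed} to both
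steps. Since $\beta$ is Lipschitz and $\sigma\le g$,
\[
|p'|\le|p|+O\bigl(\sigma^2(\alpha+g)\bigr).
\]
Using \eqref{eq:angle} again,
\[
g_{t+N}\le|w|+\Bigl(1-\frac{\alpha^2}4\Bigr)|p'|
\le g+O(\sigma g^2)-\frac{\sigma\alpha^2}8+O(\sigma^2\alpha).
\]
The last two terms sum to at most $O(\sigma^3)$, which is $O(\sigma g^2)$.
\end{proof}

If $N\sqrt\eta>1$, then $n^2/\sqrt\eta<n^3$ and the previous lower bound
suffices. So assume $N\sqrt\eta\le1$. Since $\tau\ge3$, the affine hull of
$K_\varepsilon$ contains a plane through $o$. Identify it isometrically with
$\mathbb C$, with $o=0$. Take the uniform instance
\[
\pi_j=\rho_0e^{2\pi\mathrm ij/N},\qquad\pi_h=\pi_N .
\]

\medskip\noindent\textit{(i) Edges stay short.}
In the first cycle, $|G_t|\le2\pi\rho_0/N+\sqrt\eta/2$. Hence $g_t\le C_1/N$
for a constant $C_1\ge12$. By Lemma~\ref{lem:gap}, while the bound on $g_t$ is
at most $2C_1/N$, each cycle raises it by $O(\sqrt\eta/N^2)$. For a small
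constant $c_1$, therefore, $|G_t|\le4C_1/N$ throughout the first
$m_*:=\lfloor c_1N/\sqrt\eta\rfloor$ cycles.

\medskip\noindent\textit{(ii) Beliefs stay away from the centre.}
During these cycles, with $a=\theta_t/2$, Lemma~\ref{lem:step}(b) gives
$a|G_t|^2\le\omega:=2C_1\sqrt\eta/N$. By \eqref{eq:quad} and induction on $t$,
every stage of cycle $m\le m_*$ satisfies
\[
|x_t|^2\ge(1-a)\bigl(\rho_0^2-(m-1)\omega\bigr)+a(\rho_0^2-m\omega)-(1-a)\omega
=\rho_0^2-m\omega .
\]
Reducing $c_1$ if necessary, we have $|x_t|\ge\rho_0/2$ throughout.

\medskip\noindent\textit{(iii) Beliefs keep surrounding the centre.}
Join the nonmediators' beliefs in cyclic order to form a closed polygon. By (i)
its edges have length $O(1/N)$. A stage slides one vertex along an edge, and the
two edges at that vertex stay within $O(1/N)$ of its starting point. For large
$n$ they avoid $0$, by (ii). The winding number about $0$ thus remains $1$, so
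$0$ remains in the convex hull of the beliefs.

It follows that $d_t\ge\rho_0/2>\sqrt\eta$ for $t<m_*N$. Hence
$\ell\ge m_*N\ge cn^2/\sqrt\eta$. The largest of the lower bounds obtained is at
least a constant times $T$. \qed

\section{Proof of Proposition \ref{prop:eq}}
Under any experiments, $\eta_N\in[\eta,2\eta]$ and all other players are naive.
Put $J:=\lfloor N/2\rfloor$ and $\omega:=1/(200n^2)$. Choose
\[
\kappa_j=\omega\quad(j\le J),\qquad
\kappa_j=\frac{16N}{\omega\delta^2}\quad(J<j\le N),\qquad\kappa_h=1 .
\]
Let $\mathcal A$ be the event that $|\Pi_j-o|\le\delta/4$ for all $J<j\le N$.

\medskip\noindent\textit{(i) There is no rejection on $\mathcal A$.}
Only player $N$ can reject. It suffices to run the dynamics with every
$\theta_t=1$ and show that $|G_{mN}|\le\delta$ for all $m\ge1$. Let
$k:=\lceil2/\delta^2\rceil$.

Suppose that $m>k$, and put $t=mN$. Apply $x_r=\frac12(x_{r-1}+x_{r-N})$
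repeatedly, to depth $k$. With $b_i=2^{-k}\binom ki$ and
$w_i=x_{t-1-k-(N-1)i}$, this gives
\[
x_{t-1}=\sum_{i=0}^kb_iw_i,\qquad x_{t-N}=\sum_{i=0}^kb_iw_{i+1}.
\]
The total variation distance between the binomial law and its shift is
$\max_ib_i\le k^{-1/2}$. Hence $|G_t|\le\sqrt{2/k}\le\delta$.

Suppose that $m\le k$. After cycle $m'\ge0$, the belief of player $J+i$ is
within
\[
\delta/4+2^{m'}(2/3)^i
\]
of $o$. Indeed, this holds trivially for $i=0$, holds for $m'=0$ on
$\mathcal A$, and is preserved by averaging because
$\frac12\cdot\frac12+\frac12\cdot\frac32=1$. If $n\ge C/\eta$ with $C$ large,
players $N-1$ and $N$ therefore stay within $\delta/2$ of $o$ for $k$ cycles.
Again $|G_{mN}|\le\delta$.

\medskip\noindent\textit{(ii) Players after $J$ learn almost nothing.}
Fix a pure-strategy equilibrium. A nonmediator obtains at least $-1$ by
acquiring no information. Hence
$\E|\Pi_j-o|^2\le\E\KL(\Pi_j\|o)\le1/\kappa_j$, and Markov's inequality gives
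$\Pr(\mathcal A)\ge1-\omega$. This remains true after any deviation by a player
$j\le J$.

\medskip\noindent\textit{(iii) Players up to $J$ are well informed.}
Stages without rejection preserve the sum of the beliefs. So on $\mathcal A$ the
action is $\bar P:=\frac1n\sum_iP_i$, and the expected loss is within $\omega$
of $\E(\bar P-X)^2$. Bayes' rule gives $\E(P_i-X)^2=R_i$ and
$\E[P_i-X\mid X]=2R_i(1-2X)$. By conditional independence,
\[
\E(\bar P-X)^2=\frac1{n^2}\Bigl(\sum_iR_i+4\sum_{i\ne i'}R_iR_{i'}\Bigr).
\]
A player $j\le J$ can choose $P_j\in\{\varepsilon,1-\varepsilon\}$, which has
residual risk below $1/10$ and costs at most $\omega$. If $R_j>1/8$, this
deviation gains at least $1/(40n^2)-3\omega>0$. Hence $R_j\le1/8$ for all
$j\le J$.

\medskip\noindent\textit{(iv) The conference is long.}
Put $Y:=\frac1n\sum_{j=1}^N\sin(2\pi j/N)(P_j-\frac12)$. This is a coordinate of
the vector $\widehat\Pi$ of Lemma~\ref{lem:fourier}. We have
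$\E[P_j-\frac12\mid X=1]=\frac12-2R_j$. For $j\le J$ this is at least $1/4$, and
the sine is nonnegative. For $j>J$ it equals $\E|\Pi_j-o|^2\le\omega$. Thus
\[
\E[Y\mid X=1]\ge\frac1{4\pi}-O(1/n),\qquad\operatorname{Var}(Y\mid X=1)\le1/n .
\]
For large $n$, Chebyshev's inequality shows that $\mathcal A\cap\{Y\ge0.06\}$
has probability at least $1/3$. On this event, Lemma~\ref{lem:fourier} gives
$\sqrt{2\eta}\ge d_\ell\ge0.05\,e^{-40\ell/n^3}$. Therefore
\[
\E B\ge\frac{n^3}{120}\log\frac{0.05}{\sqrt{2\eta}},
\]
which proves the claim for small $\eta$. \qed

\section{Proof of Proposition \ref{prop:orders}}
Part (i) was proved in Section~\ref{app:easy}. Let $u$ be the mediator's current
belief and $z_1,\dots,z_N$ those of the other players. Write $a=\theta/2$ for
the weight that a target gives to $u$.

\subsection{The farthest-first order}
If the smallest ball containing a finite set $S$ has centre $m$ and radius $r$,
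then for every point $w$,
\begin{equation}\label{eq:ball}
\max_{z\in S}|z-w|^2\ge r^2+|w-m|^2 .
\end{equation}
This holds because $m$ is a convex combination of points of $S$ at distance $r$
from it.

Divide time into phases. At the start of a phase, let the smallest ball
containing the profile have radius $\rho$, and take its centre as the origin.
The phase continues while the current radius $r$ satisfies
$r^2\ge(1-\frac1{900})\rho^2$. Taking $w=0$ in \eqref{eq:ball} gives
$|m|\le\rho/30$. Taking $w=u$ shows that the farthest belief $v$ satisfies
\[
|u-v|^2\ge|u|^2+0.9\rho^2 .
\]
Since $|u|\le\rho$, this forces $|v|\ge\rho/3$. By \eqref{eq:quad} and
$a\le1/2$, the stage changes $\sum_j|z_j|^2$ by
\[
a\bigl(|u|^2-|v|^2-(1-a)|u-v|^2\bigr)
\le a\bigl(\tfrac12-\tfrac19-0.45\bigr)\rho^2\le-a\rho^2/20 .
\]
Before stopping, $\rho>\delta/2$, so Lemma~\ref{lem:step}(a) gives
$a\ge\delta/(4\rho)$. The sum starts at no more than $N\rho^2$, so the phase has
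at most $80N\rho/\delta$ stages. The radii of successive phases decrease
geometrically. Hence $\ell=O(n/\delta)$.

\subsection{The lottery}
Put $\varphi(r):=(e^{r/\delta}-1)^{24}$ and
\[
F:=\sum_{i\ne j}\varphi(|z_i-z_j|),\qquad V:=\sum_j\varphi(|z_j-u|),
\]
where the first sum is over ordered pairs. Let $z_i'$ be the belief that results
if $i$ is called next, and put
$S:=\frac1N\sum_{i\ne j}\varphi(|z_i'-z_j|)$. The values $F'$ and $V'$ after one
draw have conditional means
\begin{equation}\label{eq:means}
\E F'=F-2F/N+2S,\qquad\E V'=S .
\end{equation}

We need two properties of $\varphi$. Since $\sqrt\varphi$ is convex,
\begin{equation}\label{eq:phi1}
\varphi\Bigl(\frac{r+s}2\Bigr)
\le\tfrac14\Bigl(\sqrt{\varphi(r)}+\sqrt{\varphi(s)}\Bigr)^2
\le\varphi(r)+\tfrac13\varphi(s).
\end{equation}
Since $(\log\varphi)'(r)\ge24/\min\{r,\delta\}$,
\begin{equation}\label{eq:phi2}
\varphi\bigl(r-\tfrac18\min\{r,\delta\}\bigr)\le e^{-3}\varphi(r)
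\le\tfrac1{20}\varphi(r).
\end{equation}

Fix a pair $\{i,j\}$, labelled so that $s:=|z_j-u|\ge|z_i-u|$. Put
$r:=|z_i-z_j|$ and $\rho:=\max\{r,s\}$. If $i$ is called, then
$|z_i'-z_j|\le\max\{r,(r+s)/2\}$. If $j$ is called, with weight $a$, then
\eqref{eq:quad} gives
\[
|z_j'-z_i|^2\le(1-a)r^2+a^2s^2\le(1-a/2)\rho^2 .
\]
Lemma~\ref{lem:step}(a) gives $a\rho\ge\frac12\min\{\rho,\delta\}$, so
$|z_j'-z_i|\le\rho-\frac18\min\{\rho,\delta\}$. By \eqref{eq:phi1} and
\eqref{eq:phi2},
\[
\varphi(|z_i'-z_j|)+\varphi(|z_j'-z_i|)
\le\tfrac{21}{20}\varphi(r)+\tfrac25\varphi(s).
\]
Summing over pairs gives $S\le\frac{21}{40}F/N+\frac25V$. For
$Z:=F+\frac32V$, equation \eqref{eq:means} and $N\ge2$ now give
\[
\E Z'\le\Bigl(1-\frac{13}{80N}\Bigr)F+\frac75V\le\Bigl(1-\frac1{8N}\Bigr)Z .
\]
Initially $Z\le n^2e^{34/\delta}$. Before stopping, the diameter exceeds
$\delta$, so $Z\ge1$. Markov's inequality gives
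\[
\Pr(\ell>t)\le n^2\exp\Bigl(\frac{34}\delta-\frac t{8N}\Bigr).
\]
Hence $\E\ell=O(n/\delta+n\log n)$. \qed

\section{Proof of Proposition \ref{prop:floor}}
\subsection{The upper bound}
Say that a profile is \emph{$\Lambda$-bounded}, for $\Lambda\ge1$, if
$|\log(u_k/v_k)|\le\Lambda$ for every state $k$ and all $u,v$ in its convex
hull. This property persists over time. It implies
$\KL(v+\theta(u-v)\|v)\le\theta\Lambda$ by convexity. So every later stage has
$\theta/2\ge\beta:=\eta/(2\Lambda)$.

Suppose that the profile after stage $t\ge1$ is $\Lambda$-bounded. Fix a state
$k$. Let its largest probability in the profile be $Q=x_s(k)$, where
$t-N<s\le t$. Then $x_{s+N}(k)\ge Q/2$, and $x_{r+1}(k)\ge\beta x_r(k)$ for
$r\ge t$. After stage $t+2N$, therefore, every belief gives $k$ a probability in
$[\beta^{2N}Q,Q]$. Thus two cycles replace $\Lambda$ by $2N\log(2\Lambda/\eta)$.

Put $\Lambda_0:=4N\log(8N/\eta)$, so that
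$2N\log(2\Lambda_0/\eta)\le\Lambda_0$. If $\Lambda=\Lambda_0L$ with $L\ge2$,
then
\[
2N\log(2\Lambda/\eta)\le\Lambda_0\bigl(1+\tfrac12\log L\bigr)
\le\Lambda_0\max\{2,\log L\}.
\]
We may start with $L=1/\varepsilon$. So the profile is $2\Lambda_0$-bounded
after $1+2N\log^*(1/\varepsilon)$ stages.

Let $\bar\pi$ be the average of the $n$ initial beliefs, and use the inner
product norm $\|w\|^2:=\sum_kw_k^2/\bar\pi_k$. Each initial belief has norm at
most $\sqrt n$, so the diameter is at most $2\sqrt n$. On the convex hull of a
$2\Lambda_0$-bounded profile,
\[
\KL(u\|v)\le\sum_k(u_k-v_k)\log\frac{u_k}{v_k}
\le2\Lambda_0\|u-v\|_1\le2\Lambda_0\|u-v\| .
\]
In this norm, \eqref{eq:long} holds with $\delta':=\eta/(2\Lambda_0)$ in place
of $\delta$, and the protocol has stopped once the diameter is at most
$\delta'$. Applying \eqref{eq:total} with $d=2\sqrt n$ and $\delta'$ bounds the
remaining stages by $O(n^{7/2}\eta^{-1}\log(n/\eta))$.

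\subsection{The lower bound}
Merging all states but the first gives $\KL(w\|v)\ge w_1\log(1/v_1)-\log2$.
Hence
\begin{equation}\label{eq:accept}
\KL(w\|v)\le1\quad\Longrightarrow\quad w_1\log(1/v_1)\le2 .
\end{equation}
Take a uniform instance with $\lfloor N/2\rfloor$ pairs of nonmediators. In each
pair, a \emph{low} player gives the first state probability $\varepsilon$, and a
\emph{high} player gives it probability $1/2$. Suppose that the members of a
pair are called $m$ times in total before stopping.

Let $1/Y$ be the low player's current probability of the first state. By
\eqref{eq:accept}, a call raises it to at most $2/\log Y$. So the call replaces
$Y$ by a value of at least $\frac12\log Y\ge\log\log Y$. At the stopping time,
therefore, $\log^*Y\ge\log^*(1/\varepsilon)-2m$.

A call at most halves the high player's probability, which thus ends at no less
than $2^{-m-1}$. The stopping rule and \eqref{eq:accept} give
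$\log Y\le2^{m+2}$, and hence $\log^*Y\le m+4$. Together these inequalities give
$3m\ge\log^*(1/\varepsilon)-4$. Summing over the pairs completes the proof. \qed

\end{appendices}
\end{document}
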